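\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Greedy Sparse Regression Codes with Deterministic Dictionaries Attain the Gaussian Rate-Distortion Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse regression codes (SPARC) compress a source vector by approximating it with a few columns of a dictionary matrix. Existing proofs that they attain the Gaussian rate-distortion function draw the dictionary at random. We show that no randomness is needed. Take any asymptotically tight $N\times L$ dictionary with unit norm columns, $L/N\to\infty$ and mutual coherence $o(1/\ln(L/N))$. For an i.i.d.\ standard Gaussian source, the greedy match and decode (MAD) algorithm, with a PAM constellation of slowly growing order, attains distortion $e^{-2R}$ at every fixed rate $R$. Matching pursuit is asymptotically as accurate as exhaustive search. For dictionaries of about $N^2$ columns built from Gold codes of odd degree or from mutually unbiased bases, the gap is $O(\ln\ln N/\ln N)$, with or without sub-blocks. The probability of exceeding a distortion $D$ has the optimal exponent for $e^{-2R}<D\le 1/(e^{2R}-1)$, and for these two constructions we find the exponent at every $D>e^{-2R}$. The coherence condition cannot be relaxed to $O(1/\ln(L/N))$. Finally, among all dictionaries with $1\ll\ln(L/N)\ll N$, we characterize those for which matching pursuit is optimal at every rate.
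\end{abstract}

\section{Introduction}

Shannon showed that an i.i.d.\ Gaussian source of unit variance can be described at $R$ nats per sample with mean squared error $e^{-2R}$, and no less \cite{shannon}. His argument searches through an unstructured codebook. Optimal codes with efficient encoders, such as polar lattices \cite{polar}, came much later.

In a sparse regression code (SPARC) \cite{jb,monograph}, each codeword is a linear combination of $K$ columns of an $N\times L$ dictionary matrix. Their use for compression was proposed in \cite{krg}. With a random Gaussian dictionary and exhaustive search, SPARC attain the rate-distortion function and the optimal excess-distortion exponent \cite{vjt,vt}. A successive cancellation encoder attains the rate-distortion function in polynomial time, with a gap of order $\ln\ln N/\ln N$ \cite{vst}. A related scheme based on random rotations appears in \cite{nw}. A generalized construction and finite length bounds for successive cancellation were recently given in \cite{rv}. The greedy analyses known to us use, at every step, a fresh random section or rotation that is independent of the current residual. A fixed dictionary offers no such independence.

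Sinha and Kannu \cite{sk} built SPARC for channel coding from Gold codes and mutually unbiased bases (MUB), with and without sub-blocks. They introduced a greedy match and decode (MAD) algorithm and proved noiseless recovery for $K$ up to the order of $\sqrt N$. A fixed positive rate requires $K$ of order $N/\ln N$.

MAD is a finite alphabet form of matching pursuit \cite{mz,gvt}, whose coherence based guarantees have the same square root limitation \cite{tropp}. The decay of matching pursuit on noise was studied in \cite{dma} through experiments and a stochastic model. Rate-distortion lower bounds for sparse approximation were proved in \cite{frgr}, and random dictionaries were analyzed with the replica method in \cite{nook}.

In this work, we run MAD as an \emph{encoder} of an i.i.d.\ Gaussian source. Write $\Lambda=\ln(L/N)$, let $\mu$ be the mutual coherence, and assume $1\ll\Lambda\ll N$. Our contributions are the following.

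We prove that MAD attains the rate-distortion function for every asymptotically tight dictionary with $\mu\Lambda\to0$ (Theorem~\ref{thm:rd}). If sub-blocks are used, their large unions must also be asymptotically tight. The Gold and MUB dictionaries of Section~\ref{sec:dict} satisfy these conditions, and their gap has the order obtained in \cite{vst} for random dictionaries. The theorem also gives the limiting error curves of matching pursuit and orthogonal matching pursuit.

Under the same conditions, these encoders attain the optimal excess-distortion exponent for distortions up to $1/(e^{2R}-1)$. We know of no earlier result of this kind for a greedy SPARC encoder, even with a random dictionary. For MAD and matching pursuit with the Gold and MUB dictionaries, we also find the exact exponent beyond this point, where it is strictly suboptimal (Theorem~\ref{thm:exp}).

Without any coherence or tightness assumption, we give a necessary and sufficient condition for matching pursuit to be optimal at all rates (Theorem~\ref{thm:iff}). It holds whenever exhaustive search, under the natural energy constraint on the amplitudes, is optimal at arbitrarily small rates. We also show that $\mu\Lambda\to0$ cannot be replaced by $\mu\Lambda\le\eta$ for any $\eta>0$ (Theorem~\ref{thm:sharp}).

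The main idea is to bound a volume instead of following the distribution of the residual. A greedy step makes little progress only if the residual lies in a certain polytope. The source then lies in one of a limited number of translates of that polytope, and their total volume is too small to hold a Gaussian vector.

These results are asymptotic, and do not address the short block lengths simulated in \cite{sk}. They need amplitudes with about $\Lambda$ levels, rather than BPSK or QPSK symbols.

Section~\ref{sec:code} defines the codes and Section~\ref{sec:dict} the dictionaries. Section~\ref{sec:alg} describes the encoders and proves their performance guarantees. Section~\ref{sec:gen} treats arbitrary dictionaries, and Section~\ref{sec:conc} concludes.

\section{Generalized SPARC for Lossy Compression}\label{sec:code}

The source is $\vec y\sim\mc N(\vec 0,\vec I_N)$, and the distortion of a codeword $\vec s$ is $\|\vec y-\vec s\|^2/N$. The dictionary $\vec A$ is real, with unit norm columns $\vec a_1,\dots,\vec a_L$. All limits are along a sequence of dictionaries with
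\[
N\to\infty,\qquad \Lambda=\ln(L/N)\to\infty,\qquad \Lambda/N\to0 .
\]
We fix a rate $R>0$ and put $K=\lfloor RN/\Lambda\rfloor$. Codewords have the form
\begin{equation}
\vec s=\sum_{k=1}^K\beta_k\vec a_{\alpha_k}.\label{eq:cw}
\end{equation}
The symbols $\beta_k$ belong to the PAM constellation
\[
\mc M=\{\pm\tfrac12,\pm\tfrac32,\dots,\pm\tfrac{M-1}2\},
\]
where $M$ is the power of two in $[\Lambda,2\Lambda)$. We consider both schemes of \cite{sk}.

\subsection{Sub-block Structure Encoding}
In sub-block structure encoding (SSE), we fix $K$ disjoint sub-blocks, each with at least $L/(2K)$ columns. A codeword takes one column from each. The partitioning algorithm of \cite{sk} meets this size requirement.

\subsection{Sub-block Free Encoding}
In sub-block free encoding (SFE), any $K$ distinct columns may be used. The chosen set can be indexed efficiently as in \cite{sk}.

Both schemes have at most $\binom LK M^K$ codewords, so their rate is at most
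\begin{equation}
\frac KN\ln\frac{eLM}{K}\le R+O\Big(\frac{\ln\Lambda}{\Lambda}\Big).\label{eq:rate}
\end{equation}

\section{Dictionary Matrix Construction}\label{sec:dict}

We use two properties of a dictionary. The first is the mutual coherence $\mu=\max_{i\ne j}|\ip{\vec a_i}{\vec a_j}|$. The second is the tightness defect of a set $J$ of columns,
\begin{equation}
\tau(J)=\frac N{|J|^2}\sum_{i,j\in J}\ip{\vec a_i}{\vec a_j}^2-1 .\label{eq:tau}
\end{equation}
By the Welch bound $\tau(J)\ge0$, with equality exactly for tight frames. We write $\tau(\vec A)$ when $J$ contains all the columns, and call the dictionary \emph{asymptotically tight} if $\tau(\vec A)\to0$.

\subsection{Gold Codes}
Let $n\ge3$ be odd, $q=2^n$, $N=q-1$ and $\gcd(\ell,n)=1$. The Gold sequences and their cyclic shifts give $L=q^2-1$ columns
\[
\vec a_{\alpha,\gamma}(x)=N^{-1/2}(-1)^{\operatorname{Tr}(\alpha x+\gamma x^{2^\ell+1})},\quad x\in\mathbb F_q^*,
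\]
indexed by $(\alpha,\gamma)\ne(0,0)$. They have $\mu=(1+\sqrt{2q})/N$ \cite{gold}. We omit the extra identity column appended in \cite{sk}.

Every large set $J$ of these columns is nearly tight. To see this, let $\hat f$ be the Walsh transform of the indicator of $J\subset\mathbb F_q^2$, and put $v_x=(x,x^{2^\ell+1})$. Then
\[
\sum_{i,j\in J}\ip{\vec a_i}{\vec a_j}^2=\frac1{N^2}\sum_{x,z\in\mathbb F_q^*}\hat f(v_x+v_z)^2 .
\]
The terms with $x=z$ contribute $|J|^2/N$. For $u\ne0$, the map $x\mapsto(x+u)^{2^\ell+1}+x^{2^\ell+1}$ is affine, and its linear part has kernel $\{0,u\}$. Hence each nonzero vector equals $v_x+v_z$ for at most two ordered pairs. By Parseval's identity, the remaining terms contribute at most $2q^2|J|/N^2$. Therefore
\begin{equation}
\tau(J)\le 3N/|J| .\label{eq:taugold}
\end{equation}

\subsection{Mutually Unbiased Bases}
For a prime power $n$, there are $n$ orthonormal bases of $\mathbb C^n$ that are unbiased to each other and to the standard basis \cite{wf}. We identify $\mathbb C^n$ with $\mathbb R^N$, $N=2n$. Each complex basis vector $\vec a$ gives the two real columns $\vec a$ and $\sqrt{-1}\,\vec a$, and for SSE we keep them in the same sub-block. Thus $L=2n^2$ and $\mu\le n^{-1/2}$.

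If two complex vectors have inner product $z$, the squares of the four real inner products sum to $2|z|^2$. For a set $J$ made of such pairs of columns, the sum in \eqref{eq:tau} is therefore at most $|J|+|J|^2/N$. This gives
\begin{equation}
\tau(J)\le N/|J| .\label{eq:taumub}
\end{equation}

In both constructions $\Lambda=\ln N+O(1)$, and all the entries of $\vec A$ are $O(N^{-1/2})$.

\section{Encoding Algorithms}\label{sec:alg}

\subsection{Match and Decode as an Encoder}

We use Algorithm 1 of \cite{sk} with the constellation $\mc M$. Starting from $\vec r_0=\vec y$, it does the following for $k=0,\dots,K-1$.
\begin{enumerate}
\item Find an available column $\vec a_i$ and a symbol $\beta\in\mc M$ that maximize $\beta\ip{\vec r_k}{\vec a_i}-\beta^2/2$.
\item Set $\vec r_{k+1}=\vec r_k-\beta\vec a_i$.
\item Make that column (SFE), or its whole sub-block (SSE), unavailable.
\end{enumerate}
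The codeword is $\vec y-\vec r_K$. The cost is dominated by at most $K$ multiplications of a vector by $\vec A^{\mathsf T}$.

Our analysis also covers two algorithms with real amplitudes, for which all columns stay available. Both choose the column most correlated with the residual. Matching pursuit (MP) subtracts the projection of the residual on that column. Orthogonal matching pursuit (OMP) subtracts its projection on the span of all the columns chosen so far.

For each encoder, let $I_k$ be the set of columns chosen in the first $k$ steps. Then $|I_k|\le k$, the vector $\vec y-\vec r_k$ lies in their span, and the available set $J(I_k)$ depends only on $I_k$. With $c_k=\max_{i\in J(I_k)}|\ip{\vec r_k}{\vec a_i}|$, we have
\begin{equation}
\|\vec r_{k+1}\|^2\le\|\vec r_k\|^2-\min\{c_k,M/2\}^2+\tfrac14 .\label{eq:step}
\end{equation}
For MP and OMP, the decrease is at least $c_k^2$. For MAD, put $\theta=\min\{c_k,M/2\}$ and take a symbol of the right sign with $\big||\beta|-\theta\big|\le\frac12$. It gives a decrease of at least $2\theta|\beta|-\beta^2\ge\theta^2-\frac14$.

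Let $\mc J$ be the family of available sets $J(I)$, $|I|<K$, that have at least $L/(2\Lambda)$ columns. For large $N$,
\begin{equation}
J(I_k)\in\mc J\quad\text{whenever }k<(1-1/\Lambda)K .\label{eq:avail}
\end{equation}
Our error terms are expressed through
\begin{equation}
\delta=\frac{\ln\Lambda}{\Lambda}+\mu\Lambda+\max_{J\in\mc J}\sqrt{\tau(J)} .\label{eq:delta}
\end{equation}
For SFE, MP and OMP, we have $1+\tau(J)\le(1+\tau(\vec A))(1-K/L)^{-2}$ for $J\in\mc J$. In these cases, $\delta\to0$ means exactly that $\mu\Lambda\to0$ and the dictionary is asymptotically tight. For the Gold and MUB dictionaries, \eqref{eq:taugold} and \eqref{eq:taumub} give
\[
\delta=O(\ln\ln N/\ln N)
\]
for all the encoders, including MAD with SSE.

\subsection{The Polytope of Small Correlations}

Let $\vec g\sim\mc N(\vec0,\vec I_N)$. The normalized Gaussian width of a compact convex set $\mc C$ is
\[
w(\mc C)=\frac1N\,\E\max_{\vec u\in\mc C}\ip{\vec u}{\vec g}.
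\]
It is additive under Minkowski sums. Urysohn's inequality \cite{pisier} states that $\mc C$ has no more volume than the ball of the same width. Since $\E\|\vec g\|\ge N/\sqrt{N+1}$, and a ball of radius $r$ has volume at most $(2\pi er^2/N)^{N/2}$, it gives
\begin{equation}
\vol(\mc C)\le\sqrt e\,\big(2\pi e\,w(\mc C)^2\big)^{N/2}.\label{eq:ury}
\end{equation}
We apply this to the truncated polytope
\begin{multline*}
\mc P_\rho(J)=\big\{\vec u:\ \|\vec u\|\le\rho\sqrt N,\\
|\ip{\vec u}{\vec a_i}|\le\sqrt{2\Lambda}\ \text{ for all } i\in J\big\}.
\end{multline*}
Lower bounds on the volume of such intersections of slabs are classical \cite{cp,gluskin}. We need an upper bound with the exact constant. It is an average-case relative of the $\ell_1$ quotient property of random matrices \cite{woj}.

\begin{lemma}\label{lem:width}
If $\delta\to0$, then for each fixed $\rho$ we have $w(\mc P_\rho(J))\le1+O(\delta)$, uniformly over $J\in\mc J$.
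\end{lemma}

\begin{proof}
We approximate $\vec g$ using only its strongly correlated columns. Put $T^2=2\Lambda-6\ln\Lambda$ and $\phi(z)=\operatorname{sign}(z)\mathbf 1\{|z|>T\}$. For a standard normal $Z$, let
\[
\nu=\E Z\phi(Z)=\sqrt{2/\pi}\,e^{-T^2/2},\qquad p=\E|\phi(Z)|\le\nu/T .
\]
Define
\[
\vec f=\frac N{\nu|J|}\sum_{i\in J}\phi(\ip{\vec g}{\vec a_i})\,\vec a_i .
\]
Then $\E\ip{\vec f}{\vec g}=N$, so $\E\|\vec f-\vec g\|^2=\E\|\vec f\|^2-N$.

For standard normals $Z,Z'$ with correlation $t$, put $\kappa(t)=\E\phi(Z)\phi(Z')$ and $\Psi(t)=\Pr(Z>T,Z'>T)$. Then $\kappa(t)=2\Psi(t)-2\Psi(-t)$. By Plackett's identity \cite{plackett}, $\Psi'(t)$ is the joint density at $(T,T)$:
\[
\Psi'(t)=\frac{e^{-T^2/(1+t)}}{2\pi\sqrt{1-t^2}}\le\frac{e^{-T^2(1-t)}}{2\pi\sqrt{1-t^2}} .
\]
Hence $0\le\kappa'(t)\le\nu^2\chi$ for $|t|\le\mu$, where
\[
\chi=\frac{\cosh(T^2\mu)}{\sqrt{1-\mu^2}}=1+O(\mu^2\Lambda^2).
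\]
As $\kappa(0)=0$, we get $t\kappa(t)\le\nu^2\chi t^2$ in this range. Now expand $\E\|\vec f\|^2$ and separate the diagonal terms. This gives
\[
\frac1N\E\|\vec f-\vec g\|^2\le\frac{Np}{\nu^2|J|}+(1+\tau(J))\chi-1 .
\]
Since $|J|\ge Ne^\Lambda/(2\Lambda)$ and $e^{T^2/2}=e^\Lambda/\Lambda^3$, the first term is $O(\Lambda^{-2})$. So the right side is $O(\delta^2)$.

For every $\vec u\in\mc P_\rho(J)$,
\[
\ip{\vec u}{\vec g}\le\frac{N\sqrt{2\Lambda}}{\nu|J|}\sum_{i\in J}|\phi(\ip{\vec g}{\vec a_i})|+\rho\sqrt N\,\|\vec g-\vec f\| .
\]
Taking expectations, $w(\mc P_\rho(J))\le\sqrt{2\Lambda}/T+O(\delta)=1+O(\delta)$.
\end{proof}

\subsection{Performance Guarantees}

Fix $B\ge2$. For each set $I$ of at most $K$ columns, consider the ball of radius $2\sqrt{(B+1)N}$ in their span. Choose a $(\sqrt N/\Lambda)$-net $\mc S(I)$ of this ball with at most $(1+4\Lambda\sqrt{B+1})^{|I|}$ points. There are at most $(eL/k)^k$ sets with $|I|\le k$. As $x\ln(c/x)$ increases for $x<c/e$, we have, uniformly in $k\le K$,
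\begin{equation}
\ln\sum_{|I|\le k}|\mc S(I)|\le k\Lambda+O\Big(\frac{N\ln\Lambda}{\Lambda}\Big).\label{eq:count}
\end{equation}

Let $d_k(\vec y)$ be the least distance from $\vec y$ to a span of $k$ columns. It is the error of exhaustive search with real amplitudes. The next lemma involves no source distribution.

\begin{lemma}\label{lem:vol}
Put $\rho=(B+1)e^R$. There is a constant $C_0$, depending only on $R$ and $B$, such that the following hold for large $N$, all $h\in[1/B,B]$ and all $\omega\ge(\ln\Lambda)/\Lambda$. Each assertion applies to all $\vec y$ with $\|\vec y\|^2\le BN$, except for a set of volume at most
\begin{equation}
(2\pi eh)^{N/2}e^{C_0N\omega}.\label{eq:exc}
\end{equation}
\begin{enumerate}
\item[(i)] For any dictionary, $d_k(\vec y)^2\ge Nhe^{-2k\Lambda/N}$ for all $k\le K$.
\item[(ii)] If $w(\mc P_\rho(J))\le1+\omega$ for all $J\in\mc J$, then for all $k\le K$,
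\[
\|\vec r_k\|^2\le\|\vec y\|^2-Nh\big(1-e^{-2k\Lambda/N}\big)+C_0N/\Lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda_k=\sqrt h\,e^{-k\Lambda/N}$, so that $B^{-1/2}e^{-R}\le\lambda_k\le B^{1/2}$. Let $\mc B$ be the ball of radius $\sqrt N$ about the origin. It has $w(\mc B)\le1$.

We begin with (ii). Let $\mc E$ be the union of the sets
\begin{equation}
\hat{\vec s}+\lambda_k\mc P_\rho(J(I))+\Lambda^{-1}\mc B\label{eq:pieces}
\end{equation}
over $k\le K$, over $|I|\le k$ with $J(I)\in\mc J$, and over $\hat{\vec s}\in\mc S(I)$. Each set has width at most $\lambda_k(1+\omega)+1/\Lambda=\lambda_k(1+O(\omega))$. By \eqref{eq:ury} and \eqref{eq:count}, those with a given $k$ have total volume at most
\[
e^{k\Lambda+O(N\omega)}(2\pi e\lambda_k^2)^{N/2}=(2\pi eh)^{N/2}e^{O(N\omega)} .
\]
Summing over $k$ costs a factor $K+1\le e^K=e^{O(N\omega)}$. Hence $\mc E$ satisfies the bound \eqref{eq:exc}.

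Now let $\vec y\notin\mc E$ and $\|\vec y\|^2\le BN$. By \eqref{eq:step}, $\|\vec r_k\|^2\le(B+1)N$ for all $k\le K$. So $\vec y-\vec r_k$ is within $\sqrt N/\Lambda$ of a point of $\mc S(I_k)$. Suppose that $c_k\le\lambda_k\sqrt{2\Lambda}$ for some $k<(1-1/\Lambda)K$. Then $\vec r_k\in\lambda_k\mc P_\rho(J(I_k))$, by the choice of $\rho$. In view of \eqref{eq:avail}, this puts $\vec y$ in one of the sets \eqref{eq:pieces}, a contradiction.

For large $N$ we also have $M/2\ge\lambda_k\sqrt{2\Lambda}$. Thus each step with $k<(1-1/\Lambda)K$ lowers the squared norm of the residual by at least $2\Lambda\lambda_k^2-\frac14$. There are at most $K/\Lambda$ other steps. Each raises it by at most $\frac14$, and has $2\Lambda\lambda_k^2\le2\Lambda B$. Therefore
\[
\|\vec r_k\|^2\le\|\vec y\|^2-\sum_{j<k}2\Lambda\lambda_j^2+(2B+\tfrac14)K .
\]
The sum is at least $\int_0^k2\Lambda he^{-2x\Lambda/N}dx=Nh(1-e^{-2k\Lambda/N})$, which proves (ii).

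For (i), suppose that $d_k(\vec y)\le\lambda_k\sqrt N$. The best approximation has norm at most $\|\vec y\|$. So $\vec y\in\hat{\vec s}+(\lambda_k+1/\Lambda)\mc B$ for some $\hat{\vec s}\in\mc S(I)$ with $|I|\le k$. The union of these balls obeys the same volume estimate.
\end{proof}

\begin{theorem}\label{thm:rd}
Fix $R>0$ and one of the encoders MAD (with SSE or SFE), MP or OMP. Suppose that $\delta\to0$. There is a constant $C$, depending only on $R$, such that for large $N$, with probability at least $1-4e^{-N\delta^2/8}$,
\[
e^{-2k\Lambda/N}-C\delta\le\frac{d_k(\vec y)^2}N\le\frac{\|\vec r_k\|^2}N\le e^{-2k\Lambda/N}+C\delta
\]
for all $k\le K$. In particular, MAD gives a code with rate at most $R+O(\delta)$ and expected distortion $e^{-2R}+O(\delta)$.
\end{theorem}

\begin{proof}
The event $\big|\|\vec y\|^2/N-1\big|\le\delta$ has probability at least $1-2e^{-N\delta^2/8}$. On it, the density of $\vec y$ is at most $(2\pi e)^{-N/2}e^{N\delta/2}$.

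By Lemma~\ref{lem:width}, we can apply Lemma~\ref{lem:vol} with $B=2$ and $\omega=O(\delta)$. Take $h=e^{-C_1\delta}$. Within the above event, each of the two exceptional sets has probability at most
\[
\exp\big(-C_1N\delta/2+C_0N\omega+N\delta/2\big).
\]
This is at most $e^{-N\delta}$ if the constant $C_1$ is large enough. Outside these sets, Lemma~\ref{lem:vol} gives the first and last inequalities. The middle one holds by the definition of $d_k$.

The rate bound is \eqref{eq:rate}. The Welch bound gives $\mu\ge(2N)^{-1/2}$ for large $N$, so $\delta^2\ge\mu\ln\Lambda\ge(2N)^{-1/2}$. The failure probability is thus $O(e^{-\sqrt N/12})$. Since $\|\vec r_K\|^2\le\|\vec y\|^2+K/4$ always, the failure event changes the expected distortion by $o(\delta)$. Finally, $K\Lambda/N=R-O(\Lambda/N)=R-O(\delta)$.
\end{proof}

The theorem holds for all $k$ at once, so one run of MAD can serve several receivers. Given fixed rates $R_1<\dots<R_P=R$, send as separate layers the columns and symbols chosen between consecutive steps $\lfloor R_pN/\Lambda\rfloor$. The first $p$ layers have rate at most $R_p+O(\delta)$ and give distortion $e^{-2R_p}+O(\delta)$. This is optimal successive refinement \cite{ec}.

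Lemma~\ref{lem:vol} also applies to an i.i.d.\ source with second moment $\sigma^2$ and finite differential entropy $\frac12\ln(2\pi eh_0)$. Its density is $(2\pi eh_0)^{-N/2}e^{o(N)}$ with high probability, so any $h<h_0$ can be used. The distortion is then at most $\sigma^2-h_0(1-e^{-2R})+o(1)$ with high probability. We do not claim that this is tight for non-Gaussian sources.

\subsection{Excess-Distortion Exponent}

For $D>e^{-2R}$, put $a=1-e^{-2R}$ and $v^*=De^{2R}$, and define
\begin{equation}
E(R,D)=\min_{0<h\le v^*}\tfrac12\big(D+ah-1-\ln h\big).\label{eq:E}
\end{equation}
The minimizer is $h=\min\{v^*,1/a\}$. With $D_c=1/(e^{2R}-1)$, this gives
\[
E(R,D)=\begin{cases}\frac12(v^*-1-\ln v^*),& D\le D_c,\\[2pt]
\frac12\big(D+\ln(1-e^{-2R})\big),& D>D_c .\end{cases}
\]
The best excess-distortion exponent of any code of rate $R$ is $\frac12(v^*-1-\ln v^*)$ \cite{ik}. So $E(R,D)$ is optimal for $D\le D_c$, and strictly smaller than the optimum for $D>D_c$.

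\begin{theorem}\label{thm:exp}
Under the assumptions of Theorem~\ref{thm:rd}, for every $D>e^{-2R}$,
\[
\liminf_{N\to\infty}-\frac1N\ln\Pr\big(\|\vec r_K\|^2>ND\big)\ge E(R,D).
\]
Suppose also that the first row of $\vec A$ has entries $O(N^{-1/2})$, as in the Gold and MUB dictionaries. Then, for MAD and MP, the limit exists and equals $E(R,D)$.
\end{theorem}

\begin{proof}
The Chernoff bound gives
\[
\Pr(\|\vec y\|^2>Nv^*)\le e^{-N(v^*-1-\ln v^*)/2},
\]
whose exponent is the term $h=v^*$ of \eqref{eq:E}. Divide the remaining range into finitely many shells $v-\epsilon\le\|\vec y\|^2/N\le v$ with $v\le v^*$. If $v\le D-\epsilon$, then by \eqref{eq:step} the distortion is below $D$ for large $N$.

Otherwise put $h=(v-D+2\epsilon)/a$, which lies in $[\epsilon/a,\ v^*+2\epsilon/a]$. Apply Lemmas~\ref{lem:width} and \ref{lem:vol}(ii) with $B$ large enough. Outside the exceptional set, the distortion on this shell is at most $v-ah+o(1)<D$. The exceptional part of the shell has probability at most
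\begin{multline*}
(2\pi eh)^{N/2}e^{o(N)}\,(2\pi)^{-N/2}e^{-N(v-\epsilon)/2}\\
=\exp\Big(-\tfrac N2(D+ah-1-\ln h-3\epsilon)+o(N)\Big).
\end{multline*}
Summing over the shells and letting $\epsilon\to0$ proves the first assertion.

For the second, we show that the encoder cannot remove a large first coordinate. For MP, $\sum_k\beta_k^2\le\|\vec y\|^2$. In MAD, the chosen symbol $\beta$ is the one nearest to the correlation, so the step lowers the squared norm by at least $\beta^2-|\beta|\ge(\beta^2-1)/2$. In both cases $\sum_k\beta_k^2\le2\|\vec y\|^2+K$. If $\|\vec y\|^2=O(N)$, the first coordinate of the codeword therefore satisfies
\begin{equation}
|s_1|\le O(N^{-1/2})\Big(K\sum_k\beta_k^2\Big)^{1/2}=o(\sqrt N).\label{eq:spike}
\end{equation}

Let $h$ be the minimizer in \eqref{eq:E}, fix $\epsilon>0$, and put $b=(D-he^{-2R}+\epsilon)^{1/2}$. Write $\vec y=(y_1,\vec y')$. Consider the event that
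\begin{itemize}
\item $b\sqrt N\le y_1\le b\sqrt N+1$ and $\|\vec y'\|^2\le N(h+\epsilon)$;
\item $\vec y'$ has squared distance at least $Nhe^{-2R}$ from every span of $K$ columns with their first entries deleted.
\end{itemize}
By \eqref{eq:spike}, the distortion on this event is at least $D+\epsilon-o(1)$.

The proof of Lemma~\ref{lem:vol}(i) uses only the number and dimension of the spans. Applied in $\mathbb R^{N-1}$, it shows that the second condition removes volume at most $(2\pi eh)^{N/2}e^{o(N)}$. The ball for $\vec y'$ has the exponentially larger volume $(2\pi e(h+\epsilon))^{N/2}e^{o(N)}$. Hence the event has probability at least
\[
\exp\Big(-\tfrac N2\big(b^2+h+\epsilon-1-\ln(h+\epsilon)\big)-o(N)\Big).
\]
As $\epsilon\to0$, the exponent tends to $E(R,D)$.
\end{proof}

\section{Application to Arbitrary Dictionaries}\label{sec:gen}

\subsection{A Necessary and Sufficient Condition}

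We now drop the assumptions on coherence and tightness. Let $\mc P_\rho$ be the set $\mc P_\rho(J)$ for the full dictionary, and put $w_\rho=w(\mc P_\rho)$. By convex duality,
\[
Nw_\rho=\E\min_{\vec x}\Big\{\sqrt{2\Lambda}\,\|\vec x\|_1+\rho\sqrt N\,\|\vec g-\vec A\vec x\|\Big\},
\]
so $w_\rho$ can be estimated by convex programming.

We need the following form of the familiar fact that the error of an optimal Gaussian source code resembles independent white noise. It is proved in the Appendix.

\begin{lemma}\label{lem:rigid}
Let $D=e^{-2R}$. Suppose that $\vec s=\vec s(\vec y)$ lies in a span of $K$ columns, that $\|\vec s\|\le2\sqrt N$, and that $\E\|\vec y-\vec s\|^2\le ND+o(N)$. Then there are a vector $\hat{\vec s}$ in the same span with $\|\vec s-\hat{\vec s}\|\le\sqrt N/\Lambda$, and a vector $\vec z\sim\mc N(\vec0,\vec I_N)$ independent of $\hat{\vec s}$, such that
\[
\E\|\vec y-\hat{\vec s}-\sqrt D\vec z\|^2=o(N).
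\]
\end{lemma}

The bound on $\|\vec s\|$ is harmless. Projecting $\vec s$ on the ball of radius $2\sqrt N$ only shrinks its amplitudes, and adds at most $(\|\vec y\|-2\sqrt N)_+$ to $\|\vec y-\vec s\|$. We do this below without further mention.

\begin{theorem}\label{thm:iff}
For any sequence of dictionaries with $\Lambda\to\infty$ and $\Lambda=o(N)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\limsup w_\rho\le1$ for every fixed $\rho>0$.
\item[(b)] For every $R>0$, MP has $\E\|\vec r_K\|^2/N\to e^{-2R}$.
\item[(c)] For arbitrarily small $R>0$, some encoder, of any complexity, produces a vector \eqref{eq:cw} with real amplitudes and possibly repeated columns, such that
\begin{align*}
\E\|\vec y-\vec s\|^2&\le Ne^{-2R}+o(N),\\
\E\textstyle\sum_k\beta_k^2&\le N(1-e^{-2R})+o(N).
\end{align*}
\end{enumerate}
\end{theorem}

The last inequality allows the amplitudes the energy that a codeword of an optimal code has.

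\begin{proof}
Assume (a), and fix $R$ and $\rho=3e^R$. Choose $\omega\to0$ so slowly that $\omega\ge(\ln\Lambda)/\Lambda$, $w_\rho\le1+\omega$ and $N\omega^2\to\infty$. The first two paragraphs of the proof of Theorem~\ref{thm:rd} then apply with $\omega$ in place of $\delta$, and without Lemma~\ref{lem:width}. So $\|\vec r_K\|^2/N\to e^{-2R}$ in probability. As $\|\vec r_K\|\le\|\vec y\|$, (b) follows.

MP satisfies $\sum_k\beta_k^2=\|\vec y\|^2-\|\vec r_K\|^2$. Hence (b) implies (c).

Assume (c) at a rate $R$, and take $D$, $\hat{\vec s}$ and $\vec z$ from Lemma~\ref{lem:rigid}. Fix $\rho,\epsilon>0$. Let $\vec u(\vec v)$ be the Euclidean projection of $\vec v/\epsilon$ on $\mc P_\rho$. This map is $(1/\epsilon)$-Lipschitz. It maximizes $\ip{\vec u}{\vec v}-\epsilon\|\vec u\|^2/2$ over $\mc P_\rho$, so
\begin{equation}
\ip{\vec u(\vec v)}{\vec v}\ge\max_{\vec u\in\mc P_\rho}\ip{\vec u}{\vec v}-\epsilon\rho^2N/2 .\label{eq:proj}
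\end{equation}
Let $\vec g$ be standard Gaussian and independent of everything else, and put
\[
\vec v=\vec y+\epsilon\vec g,\qquad \vec v'=\hat{\vec s}+\sqrt D\vec z+\epsilon\vec g .
\]
Then $\E\|\vec u(\vec v)-\vec u(\vec v')\|^2=o(N)$. Uncorrelated jointly Gaussian vectors are independent. Hence $\sqrt D\vec z-(D/\epsilon)\vec g$ is independent of $\vec v'$, and $\vec g-\epsilon\vec y$ is independent of $\vec v$. Using these facts and the Cauchy--Schwarz inequality,
\begin{align*}
\E\ip{\vec u(\vec v)}{\vec y-\vec s}
&=\E\ip{\vec u(\vec v')}{\sqrt D\vec z}+o(N)\\
&=(D/\epsilon)\,\E\ip{\vec u(\vec v')}{\vec g}+o(N)\\
&=(D/\epsilon)\,\E\ip{\vec u(\vec v)}{\vec g}+o(N)\\
&=D\,\E\ip{\vec u(\vec v)}{\vec y}+o(N).
\end{align*}
Also $\E\ip{\vec u(\vec v)}{\vec v}=(1+\epsilon^2)\E\ip{\vec u(\vec v)}{\vec y}$. Since $\vec v$ is white Gaussian with variance at least one, \eqref{eq:proj} gives
\[
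\E\ip{\vec u(\vec v)}{\vec s}\ge\frac{1-D}{1+\epsilon^2}\,N\big(w_\rho-\epsilon\rho^2/2\big)-o(N).
\]
On the other hand $\vec u(\vec v)\in\mc P_\rho$, so
\begin{align*}
\E\ip{\vec u(\vec v)}{\vec s}&\le\sqrt{2\Lambda}\,\E\sum_k|\beta_k|
\le\Big(2\Lambda K\,\E\sum_k\beta_k^2\Big)^{1/2}\\
&\le N\sqrt{2R(1-D)}+o(N).
\end{align*}
Letting $N\to\infty$ and then $\epsilon\to0$, we obtain
\[
\limsup w_\rho\le\sqrt{2R/(1-e^{-2R})}.
\]
The right side tends to $1$ as $R\to0$, which proves (a).
\end{proof}

\subsection{Sharpness of the Coherence Condition}

\begin{theorem}\label{thm:sharp}
For every $\eta>0$, there is a sequence of dictionaries with $\Lambda\to\infty$, $\tau(\vec A)=0$ and $\mu\Lambda\le\eta$, such that for every $0<R\le\eta/4$,
\[
\liminf\frac1N\,\E\,d_K(\vec y)^2>e^{-2R}.
\]
\end{theorem}

\begin{proof}
We use the standard construction from lines and Hadamard matrices \cite{wb}. Let $q$ be a large prime, and let $n$ be the power of two in $[\eta^{-1}\ln q,\ 2\eta^{-1}\ln q)$. Index the $N=nq$ coordinates by $\{1,\dots,n\}\times\mathbb F_q$. For each slope $\alpha\in\mathbb F_q$, the lines $\{(i,\alpha i+\gamma):1\le i\le n\}$, $\gamma\in\mathbb F_q$, partition the coordinates. Placing a normalized $n\times n$ Hadamard matrix on each line gives an orthonormal basis.

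The union of these $q$ bases is tight, and has $\Lambda=\ln q$. Lines of different slopes share at most one point, so $\mu\le1/n\le\eta/\Lambda$. For $R\le\eta/4$, a combination of $K$ columns has at most $Kn\le N/2$ nonzero coordinates.

Suppose that the conclusion fails. Then Lemma~\ref{lem:rigid} applies along a subsequence. Let $i$ be an independent, uniformly chosen coordinate. For each real $t$,
\[
e^{-t^2/2}=\E e^{\sqrt{-1}\,ty_i}=e^{-Dt^2/2}\,\E e^{\sqrt{-1}\,t\hat s_i}+o(1).
\]
So $\hat s_i$ converges in distribution to $\mc N(0,1-D)$. This is impossible, because $\Pr(\hat s_i=0)\ge\frac12$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We showed that SPARC built from Gold codes or MUB, and encoded by MAD with a slowly growing PAM constellation, attain the rate-distortion function of the i.i.d.\ Gaussian source. The same holds for every asymptotically tight dictionary with $L/N\to\infty$ and $\mu\ln(L/N)\to0$ under SFE. For the Gold and MUB codes, the excess-distortion exponent is optimal exactly up to the distortion $1/(e^{2R}-1)$. For general dictionaries, the optimality of matching pursuit at all rates is decided by the Gaussian width of the polytope of small correlations.

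Two questions remain open here. Random SPARC achieve the Gaussian distortion for other ergodic sources of the same variance \cite{vst}, whereas our bound for a fixed dictionary involves the entropy power. We also do not know whether the Gold and MUB codes remain optimal when the sub-blocks are visited in a fixed order.

\appendix[Proof of Lemma~\ref{lem:rigid}]

Take the nets $\mc S(I)$ with $B=2$. Let $I$ be the set of columns used by $\vec s$, and let $\hat{\vec s}$ be the point of $\mc S(I)$ nearest to $\vec s$. By \eqref{eq:count}, its entropy is $H(\hat{\vec s})\le NR+o(N)$. Put $\vec e=\vec y-\hat{\vec s}$, so that $\E\|\vec e\|^2\le ND+o(N)$. Writing $\mathsf h$ for differential entropy,
\[
\mathsf h(\vec e\,|\,\hat{\vec s})\ge\mathsf h(\vec y)-H(\hat{\vec s})\ge\tfrac N2\ln(2\pi eD)-o(N).
\]
Let $Q=\mc N(\vec0,D\vec I_N)$. The average relative entropy of the conditional law of $\vec e$ with respect to $Q$ is
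\[
\E\,\mathrm{KL}(P_{\vec e|\hat{\vec s}}\|Q)=-\mathsf h(\vec e\,|\,\hat{\vec s})+\frac N2\ln(2\pi D)+\frac{\E\|\vec e\|^2}{2D},
\]
which is $o(N)$.

Talagrand's inequality \cite{talagrand} states that any law $P$ on $\mathbb R^N$ can be coupled with $Q$ at mean squared distance at most $2D\,\mathrm{KL}(P\|Q)$. Apply it for each of the finitely many values of $\hat{\vec s}$. This gives a vector $\sqrt D\vec z$ whose conditional law is always $Q$, and which is therefore independent of $\hat{\vec s}$. It satisfies $\E\|\vec e-\sqrt D\vec z\|^2=o(N)$. \qed

\end{document}
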